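# An Area Proof of Convergence for Sequential Convex MINLP with Separable Non-convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sequential Convex MINLP algorithm of D'Ambrosio, Lee and Wächter treats mixed-integer nonlinear programs whose non-convex terms are univariate functions on bounded intervals, each with finitely many convex and concave pieces. It replaces the concave pieces by secants and refines them at the current solution. Suppose that the problem is feasible, the relaxations are solved exactly, the tolerances are zero, and no refinement is skipped. The convergence theorem says that the algorithm then either stops at a global solution or produces iterates all of whose limit points are global solutions.

We prove this theorem from one observation. Each new breakpoint removes a triangle from a region of finite area, and a tall triangle must also be wide, so only finitely many triangles are tall. The original proof compares pairs of iterates through a Lipschitz estimate on the relaxations. Ours needs neither the comparison nor the estimate, and it assumes continuity in place of Lipschitz continuity.

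**Key words.** mixed-integer nonlinear programming, global optimization, separable, secant approximation, convergence

**AMS(MOS) subject classifications.** 65K05, 90C11, 90C26, 90C30

## 1. Introduction

Underestimating a separable function on intervals, and splitting the intervals at the solution of the resulting relaxation, goes back to Falk and Soland [7]. Branch-and-bound methods of this kind are usually analyzed through subsequences of nested boxes (see, for example, [8]). The Sequential Convex MINLP algorithm, `SC-MINLP`, of D'Ambrosio, Lee and Wächter [4, 5] keeps all of the intervals in one mixed-integer relaxation and approximates only the concave pieces. Stronger formulations of this relaxation were later studied in [3, 12]. Related schemes for concave minimization appear in [11] and in [2], where finite convergence is established for separable concave objectives under mixed-integer linear constraints.

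Our subject is the convergence theorem for `SC-MINLP` [5, Theorem 2.1]. The only proof of the full statement known to us is the original one. It follows the pattern of Kelley's analysis of the cutting-plane method [9]. One takes two iterates of a convergent subsequence, notes that the later relaxation is exact at the earlier iterate, and transfers this information by a Lipschitz estimate that is uniform over all of the relaxations. The error analysis in [11] also rests on a Lipschitz constant inherited by the approximations.

We instead follow one monotone quantity, the area between a univariate function and its underestimator. The approximation error at the current iterate is the height of a triangle that the refinement removes from this area. This is enough to force the errors to zero along the whole sequence of iterates, and it uses no Lipschitz constant.

Filling a segment of a curve with inscribed triangles is the idea of Archimedes [1]. Triangle areas have also been used to analyze the Chord algorithm [6] and to select breakpoints [10]. In those works the new points are chosen in order to approximate the curve well. Here they are dictated by an optimization problem, and the remaining area need not tend to zero. Our contribution is to notice that the area argument proves the convergence theorem nonetheless.

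In §2 we describe the algorithm and prove the theorem. The proof is in §2.5 and uses no result from the papers above. In §3 we give an example and compare the two proofs.

## 2. The algorithmic framework

The problem class and the algorithm are those of [5]. The problem is

$$
\begin{array}{ll}
\min & C^\top x\\
\text{subject to} & f(x)\le 0\,;\\
& r_i(x)+\sum_{k\in H(i)} g_{ik}(x_k)\le 0\,,\quad \forall i\in M\,;\\
& L_j\le x_j\le U_j\,,\quad \forall j\in N\,;\\
& x_j \text{ integer},\quad \forall j\in I\,.
\end{array}
\tag{$\mathcal P$}
$$

Here $N=\{1,\dots,n\}$, the set $M$ is finite, and $I$ and the $H(i)$ are subsets of $N$. The functions $r_i$ and the components of $f$ are convex on $\mathbb R^n$. For $k\in H(i)$, the interval $[L_k,U_k]$ is bounded and splits into finitely many closed subintervals, called *pieces*, on each of which $g_{ik}$ is convex or concave. We write $\operatorname{val}(\cdot)$ for the infimum of the objective of a problem.

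### 2.1. The lower-bounding relaxation $\mathcal Q$

Consider one term $g=g_{ik}$. Each concave piece carries a finite set of *breakpoints*, which includes its two endpoints. The underestimator $\underline g$ is defined as follows:

- on a convex piece, $\underline g=g$;
- between consecutive breakpoints $a<b$ of a concave piece, $\underline g$ is the secant through $(a,g(a))$ and $(b,g(b))$.

A concave function lies above its secants, so $\underline g\le g$. Replacing each $g_{ik}$ in $\mathcal P$ by $\underline g_{ik}$ therefore gives a relaxation $\mathcal Q$.

For computation, [5] writes $\mathcal Q$ as a convex MINLP with auxiliary variables. Let $P_0<\dots<P_{\bar p}$ be the endpoints of the pieces. Then $x_k$ is written as $P_0+\sum_p\delta_p$, with binary variables forcing the increments $\delta_p$ to fill the pieces from left to right. The term $g(x_k)$ is replaced by

$$
\sum_{p=1}^{\bar p}\underline g(P_{p-1}+\delta_p)-\sum_{p=1}^{\bar p-1}g(P_p),
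$$

where the summands for concave pieces are expressed through interpolation weights. In the first sum, the filled pieces before the one containing $x_k$ contribute $g(P_p)$, and the empty pieces after it contribute $g(P_{p-1})$. These terms cancel the second sum and leave $\underline g(x_k)$. So the auxiliary variables only encode $\mathcal Q$, and we do not need them again.

### 2.2. The upper-bounding restriction $\mathcal R$

Let $\underline x$ solve $\mathcal Q$. Fixing $x_j=\underline x_j$ for $j\in I$ in $\mathcal P$ gives a continuous problem $\mathcal R$, to which a local solver is applied. The solver may fail. If it returns a point $\overline x$, that point is feasible for $\mathcal P$.

### 2.3. The refinement technique

For every term $g_{ik}$, the coordinate $\underline x_k$ becomes a breakpoint if it lies in a concave piece. The same may then be done with $\overline x_k$, when $\overline x$ is available. Breakpoints are never deleted. An implementation may skip points that are very close to existing breakpoints.

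### 2.4. The algorithm

A superscript $l$ marks the objects of iteration $l$.

**Algorithm 1** (`SC-MINLP`). Choose tolerances $\varepsilon$ and $\varepsilon_{\rm feas}$ and the initial breakpoints. Set $LB:=-\infty$ and $UB:=+\infty$. For $l=1,2,\dots$:

1. Solve $\mathcal Q^l$, obtaining $\underline x^l$.
2. If $C^\top\underline x^l>LB$, set $LB:=C^\top\underline x^l$. If in that case $\underline x^l$ is also feasible for $\mathcal P$ within $\varepsilon_{\rm feas}$, return $\underline x^l$.
3. Apply the local solver to $\mathcal R^l$. If it returns $\overline x^l$ with $C^\top\overline x^l<UB$, set $x_{UB}:=\overline x^l$ and $UB:=C^\top\overline x^l$.
4. If $UB-LB\le\varepsilon$, or a time or iteration limit is reached, return $x_{UB}$. Otherwise refine as in §2.3.

### 2.5. Convergence analysis

We use the assumptions of [5], except that A1 there also requires the $g_{ik}$ to be Lipschitz continuous.

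- **A1.** The functions $f$, $r_i$ and $g_{ik}$ are continuous.
- **A2.** Problem $\mathcal P$ is feasible, and each $\underline x^l$ is a global solution of $\mathcal Q^l$.
- **A3.** The refinement never skips a coordinate of $\underline x^l$, however close it is to an existing breakpoint.
- **A4.** We have $\varepsilon=\varepsilon_{\rm feas}=0$, and there is no time or iteration limit.

**Theorem 2.1.** *Assume A1–A4. If Algorithm 1 stops, it returns a global solution of $\mathcal P$. If it does not stop, then every limit point of $\{\underline x^l\}_{l=1}^\infty$ is a global solution of $\mathcal P$.*

```
                 (t, g(t))
                     *
                 .   |   .
             .       |       .
         .           | error     .
     *---------------+---------------*
 (a, g(a))      old secant       (b, g(b))
```

FIG. 1. *The triangle removed by a new breakpoint $t$, drawn for a horizontal secant.*

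*Proof.* Each $\mathcal Q^l$ is a relaxation, so $C^\top\underline x^l\le\operatorname{val}(\mathcal P)$, and hence $LB\le\operatorname{val}(\mathcal P)$. A returned point is feasible and costs at most $LB$, so it is a global solution. Suppose from now on that the algorithm does not stop.

Fix a term $g=g_{ik}$. We claim that its error at the current iterate,

$$
e^l_{ik}:=g(\underline x^l_k)-\underline g^l(\underline x^l_k)\ \ge 0,
$$

tends to zero. The area between the graphs of $g$ and $\underline g$ is finite at the start and is never negative. Inserting a breakpoint $t$ between consecutive breakpoints $a<b$ removes from it the triangle of Fig. 1, whose area is

$$
\tfrac12\,(b-a)\,\bigl(g(t)-\underline g(t)\bigr)\ \ge 0 .
$$

Given $\eta>0$, use uniform continuity to choose $w>0$ such that $g$ varies by less than $\eta$ on every interval shorter than $w$. If $e^l_{ik}\ge\eta$, then $t=\underline x^l_k$ lies strictly between consecutive breakpoints $a<b$ of a concave piece, and by A3 it is inserted. We have $b-a\ge w$, since otherwise both ends of the secant, and so all of it, would lie above $g(t)-\eta$. Thus the iteration removes an area of at least $w\eta/2$. This can happen only finitely often, which proves the claim.

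Since $\underline x^l$ is feasible for $\mathcal Q^l$, we get

$$
r_i(\underline x^l)+\sum_{k\in H(i)}g_{ik}(\underline x^l_k)\ \le\ \sum_{k\in H(i)}e^l_{ik}\ \longrightarrow\ 0\,,\quad\forall i\in M. \tag{2.1}
$$

By continuity, every limit point satisfies the constraints indexed by $M$. The other constraints of $\mathcal P$, including integrality, and the inequality $C^\top x\le\operatorname{val}(\mathcal P)$ define a closed set that contains every iterate. So every limit point is feasible and optimal. □

## 3. Illustration and comparison

### 3.1. An infinite run

The following example shows how little the proof asks of the refinement.

EXAMPLE 1. Consider $\min\{x:\ 2-x^2\le0,\ 1\le x\le2\}$, whose solution is $\sqrt2$. Start with the breakpoints $1$ and $2$, and refine only at the solutions of the relaxations.

For $1\le a<\sqrt2$, the secant over $[a,2]$ is $2+2a-(2+a)x$. Its zero, $(2+2a)/(2+a)$, lies strictly between $a$ and $\sqrt2$. When $a$ is the largest breakpoint below $2$, this zero is the next iterate. So the algorithm performs *regula falsi* and never stops. Table 1 lists the first triangles, which are cut from an initial area of $1/6$.

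TABLE 1. *The first iterations in Example 1*

| $l$ | $\underline x^l$ | $[a,b]$ | error | area removed |
|---|---|---|---|---|
| 1 | $4/3$ | $[1,\,2]$ | $2/9$ | $1/9$ |
| 2 | $7/5$ | $[4/3,\,2]$ | $1/25$ | $1/75$ |
| 3 | $24/17$ | $[7/5,\,2]$ | $2/289$ | $3/1445$ |

No breakpoint ever enters $(\sqrt2,2)$. Hence neither the width $b-a$ nor the remaining area tends to zero. Only the area removed per iteration does, and that is all the proof needs.

### 3.2. Comparison with the original proof

The proof in [5] is itself short. Our handling of finite termination, and of optimality once feasibility is known, is the same as there. The simplification is in the central step, the feasibility of limit points:

- The original estimate needs all of the underestimators, glued across their pieces, to share one Lipschitz constant. We use only that a secant lies between its endpoint values.
- The original argument evaluates $r_i$ at one iterate and the $g_{ik}$ at another, and then takes a limit in two indices along a subsequence. We treat one term and one iterate at a time, and a limit point enters only after (2.1) has been proved for the whole sequence.
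- We do not assume Lipschitz continuity, so concave costs such as $\sqrt{x_k}$ on $[0,1]$ are covered with no extra work.

### 3.3. Positive tolerances

The derivation of (2.1) does not use the values of the tolerances, and (2.1) holds along the whole of any infinite run. So suppose that A1–A3 hold, that $\varepsilon_{\rm feas}>0$, and that the feasibility test of Step 2 is made in every iteration, whether or not $LB$ improves. Then the algorithm stops after finitely many iterations.

If $g_{ik}$ has a Lipschitz constant $L_g>0$, we may take $w=\eta/L_g$ in the proof. Then at most $2L_gA/\eta^2$ refining iterations have $e^l_{ik}\ge\eta$, where $A$ is the initial area for this term. We do not claim that this count is sharp.

## 4. Conclusions

Under A1–A4, the convergence of `SC-MINLP` follows because a finite area can supply only finitely many triangles of a given minimum height and width. This replaces the Lipschitz comparison of iterates in [5], and it proves the same theorem for continuous terms with finitely many convex and concave pieces.
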